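# Fréchet-Mean Consensus Is Quadratically Slower on Time-Varying Networks: Tight Curvature-Independent Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed network, Distributed Riemannian Online Gradient Descent (D-ROGD) satisfies the Euclidean regret bounds for horospherically convex (h-convex) losses on every Hadamard manifold. We determine how far this extends to time-varying networks in which every $\tau$ consecutive mixing matrices have joint spectral gap $\rho$. Linear averaging halves the disagreement in $O(\tau/\rho)$ rounds. We show that Fréchet-mean consensus needs $\Theta(\tau^2/\rho)$ rounds in the worst case. The best guarantees for D-ROGD that are independent of curvature and network size are $\Theta(\tau\sqrt{T/\rho})$ for h-convex losses and, over long horizons, $\Theta(\tau^2\rho^{-1}\log T)$ for strongly h-convex losses. They exceed the Euclidean bounds by factors $\sqrt\tau$ and $\tau$. The lower bounds hold on positive-definite matrices, including for schedules on which linear averaging is exact after $\tau$ rounds. A randomized modification recovers the Euclidean bounds.

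## I. Introduction

Networks that estimate covariance matrices or other manifold-valued quantities rarely use all of their links at once. Links fail, agents move, and many protocols deliberately cycle through sparse graphs [2], [3]. The graph of a single round is then disconnected, and connectivity is measured by the spectral gap $\rho$ of a product of $\tau$ consecutive mixing matrices [4], [5]. In Euclidean space, the product determines the outcome of these rounds, so $\tau/\rho$ takes the place of the inverse spectral gap.

Cai, Sahinoglu and Shahrampour [1] recently analyzed D-ROGD on a fixed network. Their regret bounds contain neither the curvature nor the number of agents, and they name time-varying networks as a future direction. Their proof uses the fact that one Fréchet-mean step contracts the variance as well as one linear step does [6]. It is natural to expect the same of a window of $\tau$ steps.

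We show that this expectation is false and determine the loss. Fréchet means are not associative, so the outcome of a window depends on the individual matrices as well as on their product. In our example, the agents hold $N\times N$ matrices with $N$ of order $\tau$. One window reshuffles the eigenvectors completely. The log-eigenvalues, however, are only averaged with their neighbors in the spectrum, a diffusion that takes order $N^2$ rounds. Our contributions are the following.

- **Tight consensus rate.** With $n$ agents, a window contracts the Fréchet variance by the factor $1-\rho/\min\{\tau,6\log(en)\}$ (Lemma III.1). We construct networks that need $\Omega(\tau^2/\rho)$ rounds to reduce it by a constant factor (Theorem III.5). For constant $\rho$, every round can be a matching, so that only geodesic midpoints are taken.
- **Tight regret.** We prove matching upper and lower bounds for D-ROGD (Theorems III.6 and III.7). The lower bounds allow the step sizes to be tuned to the manifold and the network. They use the geometric-median and Fréchet-mean losses from the experiments of [1].
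- **Removing the loss.** Relaying random iterates and averaging once per window gives the Euclidean bounds in expectation, with no Fréchet-mean subproblem (Theorem III.8).

### A. Literature Review

**Decentralized Riemannian Optimization.** Chen and Sun [6] proved the one-step contraction on Hadamard manifolds, and [1] combined it with h-convexity [7]. Hu, Qiu and Xu [8] obtain curvature-free regret for geodesically convex (g-convex) losses through proximal steps, and improve the network dependence by gossiping entire loss functions. Nguyen and Uribe [9] extend the one-step contraction to positive curvature and show that positive curvature can degrade it. These works use one fixed mixing matrix. The slowdown found here occurs in nonpositive curvature, where each single step obeys the Euclidean bound. Midpoint gossip along independently sampled edges is studied in [10].

**Iterated Fréchet Means.** The failure of associativity is classical [11]; see [12, Example 2.12] for matrices. Mendel and Naor [13] use martingales of iterated means to study nonlinear spectral gaps, and the first step of Lemma III.1 is their Lemma 2.1. Our construction uses Hurwitz's factorization of Haar measure [14], the parallel ordering of Givens rotations [15], and averaging along the rows and columns of a grid [3]. To our knowledge, no earlier work shows an unbounded slowdown of Fréchet-mean consensus relative to linear averaging on Hadamard manifolds.

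## II. Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold with distance $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $J=\mathbf 1\mathbf 1^\top/n$. The Fréchet mean of points $y_j$ with weights $w_j$ is the minimizer of $\sum_jw_jd^2(\cdot,y_j)$. The Fréchet variance of $\mathbf x\in\mathcal M^n$ is $V_F(\mathbf x)=\min_o\frac1n\sum_id^2(x_i,o)$.

### A. Problem Formulation

In round $t$, agent $i$ plays $x_{i,t}\in\mathcal X$ and receives first-order feedback on its loss $f_{i,t}$. The losses are fixed in advance. With $f_t=\frac1n\sum_if_{i,t}$, and $x^*$ a minimizer of $\sum_tf_t$ over $\mathcal X$, the regret is
$$\operatorname{Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x^*)\big).$$

Following [7], $f$ is *h-convex* if each $y$ has an *h-subgradient* $\xi$, meaning that $f-f(y)$ dominates the scaled Busemann function that vanishes at $y$ with gradient $\xi$. It is *$\mu$-strongly h-convex* if the minorant can instead be taken to be $\frac\mu2d^2(\cdot,\operatorname{Exp}_y(-\xi/\mu))-\frac1{2\mu}\|\xi\|_y^2$. The loss $L\,d(\cdot,S)$ is h-convex, and $\frac\mu2d^2(\cdot,S)$ is $\mu$-strongly h-convex. At a point of differentiability, the h-subgradient is the gradient.

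### B. Assumptions

**Assumption II.1.** The set $\mathcal X$ is compact and g-convex, with diameter $D$. The losses are $L$-Lipschitz on a neighborhood of $\mathcal X$.

This bounds all h-subgradients on $\mathcal X$ by $L$ [1].

**Assumption II.2.** The matrices $W_t$ are symmetric and doubly stochastic. For some integer $\tau\ge1$ and some $\rho\in(0,1]$,
$$\|W_{t+\tau-1}\cdots W_t-J\|^2\le1-\rho\qquad\text{for all }t.$$

The setting of [1] has $\tau=1$. When $\rho=1$, linear averaging is exact after any $\tau$ consecutive rounds.

### C. Auxiliary Geometric Lemmas

**Lemma II.3** ([16], [17]). Let $\bar y$ and $\bar y'$ be the Fréchet means of $\{y_j\}$ and $\{y'_j\}$ with the same weights.

1. For all $o$, $\ d^2(\bar y,o)+\sum_jw_jd^2(\bar y,y_j)\le\sum_jw_jd^2(y_j,o)$.
2. For g-convex $\phi$, $\ \phi(\bar y)\le\sum_jw_j\phi(y_j)$.
3. $d(\bar y,\bar y')\le\sum_jw_jd(y_j,y_j')$.
4. $\sum_jw_j\operatorname{Log}_{\bar y}y_j=0$.

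Moreover, the maps $\operatorname{Log}_o$, the projection $P_{\mathcal X}$, and proximal maps of g-convex functions are nonexpansive.

Our examples use the Hadamard manifold $\mathbb P_N^\lambda$ of real positive-definite $N\times N$ matrices, with the rescaled affine-invariant distance
$$d(X,Y)=\lambda^{-1}\|\log(X^{-1/2}YX^{-1/2})\|_F,\qquad\lambda\ge1.$$
For a *frame* $g\in SO(N)$ and $v\in\mathbb R^N$, put
$$X(g,v)=g\,e^{\lambda\operatorname{diag}(v)}g^\top.$$
For fixed $g$, this is an isometric embedding of $\mathbb R^N$ with $X(g,0)=I$. Fréchet means of points in its image are Euclidean means.

Let $G_k(\theta)$ be the rotation of coordinates $k,k+1$ that sends $\mathbf e_{k+1}$ to $\cos\theta\,\mathbf e_{k+1}+\sin\theta\,\mathbf e_k$. A *layer* is a set $K\subseteq[N-1]$ with no two consecutive elements. The map $A_K$ replaces $v_k$ and $v_{k+1}$ by their average, for each $k\in K$.

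**Lemma II.4** (Midpoints). Let $H=\prod_{k\in K}G_k(\theta_k)$ and $H'=\prod_{k\in K}G_k(\theta_k')$, where $|\sin(\theta_k-\theta'_k)|\ge\vartheta>0$ for all $k\in K$. Then the midpoint of $X(gH,v)$ and $X(gH',v)$ is within $\lambda^{-1}\sqrt N\log(2/\vartheta)$ of $X(g,A_Kv)$.

*Proof.* By invariance, take $g=I$. Both matrices are block diagonal, and the midpoint is computed blockwise. The $1\times1$ blocks agree. The midpoint of two $2\times2$ matrices of equal determinant is the positive multiple of their sum with that determinant [18, Ch. 4].

In block $k$, the sum has the form $bI+c(\xi\xi^\top+\xi'\xi'^\top)$. Here $b>0$, $c\ge0$, and $\xi,\xi'$ are unit vectors at angle $\varphi=\theta_k-\theta_k'$. Its condition number is at most $(1+|\cos\varphi|)/(1-|\cos\varphi|)\le4/\vartheta^2$. The midpoint block is therefore within $\sqrt2\lambda^{-1}\log(2/\vartheta)$ of $e^{\lambda(v_k+v_{k+1})/2}I$. Sum the squares over at most $N/2$ blocks. ∎

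We measure the spread of a spectrum by
$$\psi(v)=\langle v,u\rangle,\qquad u_j=\sqrt{2/N}\,\cos\frac{\pi(j-1/2)}N.$$
The vector $u$ has norm one, is decreasing, and satisfies $u_{N+1-j}=-u_j$.

**Lemma II.5** (Slow diffusion). If $v$ is nonincreasing, then so is $A_Kv$, and $\psi(A_Kv)\ge\cos(\pi/N)\,\psi(v)\ge0$.

*Proof.* The first claim is immediate. The partial sums $U_k=\sum_{j\le k}u_j$ are a positive multiple of $\sin(\pi k/N)$, and $\psi(v)=\sum_{k<N}U_k(v_k-v_{k+1})$. The $k$th partial sum of $A_Ku$ is $U_k$ for $k\notin K$. For $k\in K$, it is $(U_{k-1}+U_{k+1})/2=\cos(\pi/N)U_k$. Now sum $\psi(A_Kv)=\langle v,A_Ku\rangle$ by parts. ∎

Let $\Delta(g)$ be the smallest absolute value of the lower-left $k\times k$ minors of $g$, over $1\le k<N$. Each minor is analytic on $SO(N)$ and is nonzero at a signed antidiagonal matrix. Hence $\Delta$ is continuous and Haar-almost everywhere positive.

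**Lemma II.6** (Generic frames). For all $v,w\in\mathbb R^N$,
$$d\big(X(g,v),X(g',w)\big)\ge\psi(v)+\psi(w)-\frac4\lambda\log\frac1{\Delta(g^\top g')}.$$

*Proof.* Let $M=e^{-\lambda\operatorname{diag}(v)/2}g^\top g'e^{\lambda\operatorname{diag}(w)/2}$, with decreasing singular values $e^{\lambda z_j/2}$. The distance is $|z|\ge\langle z,u\rangle$. The product of the $k$ largest singular values bounds every $k\times k$ minor, so
$$\sum_{j\le k}z_j\ge\sum_{j\le k}(w_j-v_{N+1-j})+\frac2\lambda\log\Delta(g^\top g').$$
For $k=N$, equality holds without the last term. Sum by parts against $u$, using $u_1-u_N\le2$ and $u_{N+1-j}=-u_j$. ∎

**Lemma II.7** (Hurwitz factorization [14], [15]). Let $p=2N-3$. There are nonempty layers $K_1,\dots,K_p$ and random matrices $H_s=\prod_{k\in K_s}G_k(\theta_{s,k})$ such that $H_1\cdots H_p$ is Haar distributed on $SO(N)$. All angles are independent and have bounded densities.

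*Proof.* For $2\le l\le N$, let $R_l=G_1G_2\cdots G_{l-1}$. Each occurrence of $G_k$ has an independent angle with density proportional to $|\sin\theta|^{k-1}$ on $[-\pi,\pi]$. By spherical coordinates, $R_l\mathbf e_l$ is uniform on $S^{l-1}$. By induction, $R_lR_{l-1}\cdots R_2$ is Haar distributed on $SO(l)$.

Place the factor $G_k$ of $R_l$ in layer $k+2(N-l)$. The indices in a layer are distinct and have equal parity. Any two factors with $|k-k'|\le1$ keep their order, and all other pairs commute. The product is therefore unchanged. ∎

## III. Algorithm and Main Results

### A. D-ROGD on a Time-Varying Network

All agents start at a common point $x_1$. Given an h-subgradient $\nabla_{i,t}$ of $f_{i,t}$ at $x_{i,t}$, taken in the $\mu$-strong sense when applicable, agent $i$ computes
$$y_{i,t+1}=P_{\mathcal X}\big(\operatorname{Exp}_{x_{i,t}}(-\eta_t\nabla_{i,t})\big),\tag{1}$$
$$x_{i,t+1}=\arg\min_x\sum_j(W_t)_{ij}\,d^2(x,y_{j,t+1}).\tag{2}$$

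We use two estimates from [1, Sec. III], neither of which involves the mixing matrices. With $\mathcal D_t=V_F(\mathbf x_t)^{1/2}$,
$$\operatorname{Reg}(T)\le2L\sum_t\mathcal D_t+\frac1n\sum_{i,t}\big(f_{i,t}(x_{i,t})-f_{i,t}(x^*)\big).\tag{3}$$
If $\eta_t>0$ and $\mu\eta_t\le1$, with $\mu=0$ for h-convex losses, then
$$f_{i,t}(x_{i,t})-f_{i,t}(x^*)\le\frac{\eta_tL^2}2+\Big(\frac1{2\eta_t}-\frac\mu2\Big)d^2(x_{i,t},x^*)-\frac{d^2(y_{i,t+1},x^*)}{2\eta_t}.\tag{4}$$

### B. Curvature-Independent Network Error

Set $\beta=\min\{\tau,\,6\log(en)\}$.

**Lemma III.1** (Window contraction). Under Assumption II.2, let $\mathbf x^0,\dots,\mathbf x^\tau$ be related by $\tau$ consecutive consensus steps. Then
$$V_F(\mathbf x^\tau)\le(1-\rho/\beta)\,V_F(\mathbf x^0).$$
In Euclidean space, $\beta$ can be replaced by $1$.

*Proof.* Denote the matrices by $W_1,\dots,W_\tau$. Choose $i_0$ uniformly, draw $i_k$ from row $i_{k-1}$ of $W_{\tau-k+1}$, and put $M_k=x^{\tau-k}_{i_k}$. Each $i_k$ is uniform, and $M_{k-1}$ is the Fréchet mean of the conditional law of $M_k$.

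Let $o$ be the Fréchet mean of $\mathbf x^0$, and let $Q=\sum_k\mathbb E\,d^2(M_{k-1},M_k)$. Summing Lemma II.3(1) over $k$ gives
$$V_F(\mathbf x^\tau)\le\mathbb E\,d^2(M_0,o)\le V_F(\mathbf x^0)-Q.$$
The vectors $\xi_j=\operatorname{Log}_ox_j^0$ sum to zero, and the law of $i_\tau$ given $i_0$ is a row of $W_\tau\cdots W_1$. Since $\operatorname{Log}_o$ is nonexpansive,
$$\mathbb E\,d^2(M_0,M_\tau)\ge\mathbb E|\xi_{i_\tau}|^2-\mathbb E\big|\mathbb E[\xi_{i_\tau}\mid i_0]\big|^2\ge\rho V_F(\mathbf x^0).$$

It remains to show that $\mathbb E\,d^2(M_0,M_\tau)\le\beta Q$. Cauchy–Schwarz gives the factor $\tau$. In Euclidean space, orthogonality of martingale increments gives the factor $1$.

For the logarithmic factor, we adapt the proof of Nemirovski's inequality [19]. Let $q=2\log(en)$ and
$$Y_k=\big(d(M_0,x_j^0)-d(M_k,x_j^0)\big)_{j\in[n]}.$$
By Lemma II.3(2), the increment $b=Y_k-Y_{k-1}$ has coordinatewise nonpositive conditional mean. Also $\|b\|_q^2\le e\,d^2(M_{k-1},M_k)$. With $a=(Y_{k-1})_+$, smoothness of the $\ell_q$ norm gives
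$$\|(Y_k)_+\|_q^2\le\|a+b\|_q^2\le\|a\|_q^2+\langle\nabla\|a\|_q^2,b\rangle+(q-1)\|b\|_q^2.$$
The gradient has nonnegative entries, so $\mathbb E\|(Y_\tau)_+\|_q^2\le e(q-1)Q\le 6\log(en)\,Q$. Coordinate $i_\tau$ of $Y_\tau$ equals $d(M_0,M_\tau)$, which completes the proof. ∎

**Lemma III.2** (Network error). Under Assumptions II.1 and II.2, for any nonnegative step sizes,
$$\sum_{t=1}^T\mathcal D_t\le\frac{2\tau\beta L}\rho\sum_{t=1}^{T}\eta_t.$$

*Proof.* Give $\mathcal M^n$ the root-mean-square distance. Then $V_F^{1/2}$ is the distance to the diagonal, and (2) is nonexpansive by Lemma II.3(3). Step (1) moves each agent by at most $L\eta_t$. Comparing with pure consensus started at time $t-\tau$ gives
$$\mathcal D_t\le\Big(1-\frac\rho{2\beta}\Big)\mathcal D_{t-\tau}+L\sum_{k=t-\tau}^{t-1}\eta_k,$$
where terms with nonpositive index are zero. Sum over $t$. ∎

### C. A Slowly Contracting Network

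Fix $\tau\ge18$, $\rho\in(0,1]$ and $r>0$, and set
$$N=\lfloor\tau/6\rfloor,\qquad m=\lfloor1/\rho\rfloor,\qquad\gamma=\frac{1-\cos(\pi/N)}m.$$
We have $N\ge3$, $\tau/8\le N\le\tau/6$ and $2/N^2\le1-\cos(\pi/N)\le5/N^2$. Hence
$$\gamma\le\tfrac12,\qquad72\rho/\tau^2\le\gamma\le640\rho/\tau^2.\tag{5}$$
Let $\mathcal X$ be the ball of radius $r$ about $I$ in $\mathbb P_N^\lambda$. The scale $\lambda$ will be chosen last.

Choose $\vartheta\in(0,1)$, depending only on $N$, so that each angle in Lemma II.7 satisfies
$$\Pr\big(|\sin(\theta_{s,k}-\varphi)|<2\vartheta\big)\le\frac1{8N}\qquad\text{for all }\varphi.\tag{6}$$
By uniform continuity, there is $\delta\in(0,\vartheta/4]$ such that, whenever $\|g-g'\|\le2\delta$ and $|v|\le r$,
$$d\big(X(g,v),X(g',v)\big)\le1/\lambda,\qquad|\Delta(g)-\Delta(g')|\le1/\lambda.\tag{7}$$

**Agents.** Let $Z_0$ be Haar distributed and independent of the $H_s$, and put $Z_s=Z_{s-1}H_s$. Every $Z_s$ is Haar distributed, and $Z_p$ is independent of $Z_0$.

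Partition $SO(N)$ into finitely many Borel cells of diameter at most $\delta$, and pick one point in each. Let $\omega_s$ be the chosen point of the cell containing $Z_s$. The law of the *path* $\omega=(\omega_0,\dots,\omega_p)$ factors as
$$\mathsf P(\omega)=\nu(\omega_0)\,\nu(\omega_p)\,\mathsf P(\omega\mid\omega_0,\omega_p).$$
Approximate $\nu$ and the conditional laws by rational probability vectors with the same supports. This gives a rational law $\mathsf Q$ with $\mathsf P/2\le\mathsf Q\le2\mathsf P$, under which $\omega_0$ and $\omega_p$ are still independent and identically distributed.

Take finitely many *mobile* agents $i$, with paths $\omega(i)$ whose empirical law is $\mathsf Q$. Let every path occur an even number of times. The endpoint law is symmetric, so there is a permutation $\iota$ of the mobile agents with
$$\omega_0(\iota i)=\omega_p(i),\qquad\omega_p(\iota i)=\omega_0(i).$$
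For each mobile agent $i$, add $m-1$ *fixed* agents whose frame is always $\omega_0(i)$.

**Matchings.** Fix $s\in[p]$. Consider a class consisting of all mobile agents with a given prefix $(\omega_0,\dots,\omega_{s-1})$. For each possible $\omega_s$, choose a realization of the continuous process with prefix $(\omega_0,\dots,\omega_s)$. Label the corresponding agents by its factor $H_s$. Each label $H$ satisfies
$$\|\omega_s-\omega_{s-1}H\|\le2\delta.\tag{8}$$
Every other realization with that prefix has its factor within $4\delta\le\vartheta$ of $H$.

Call two agents in the class *compatible* if their labels satisfy the hypothesis of Lemma II.4. Under $\mathsf P$, the factor $H_s$ is independent of $(\omega_0,\dots,\omega_{s-1})$. Conditional probabilities under $\mathsf Q$ are at most four times those under $\mathsf P$. By (6), each agent is therefore incompatible with at most a fraction $4\cdot\frac N2\cdot\frac1{8N}=\frac14$ of its class, itself included. By Dirac's theorem, the compatibility graph has a Hamiltonian cycle. The class has even size, so it has a perfect matching of compatible pairs.

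**Schedule.** Divide time into *sweeps* of $p+3=2N$ rounds. Mobile agent $i$ plays its own role in odd sweeps and the role of $\iota i$ in even sweeps. It begins a sweep with the frame $\omega_p$ of its current path.

1. There are $p$ *matching rounds*, for $s=p,p-1,\dots,1$. In round $s$, the pairs constructed for index $s$ average with weights $\frac12$. Their frames change from $\omega_s$ to $\omega_{s-1}$. Fixed agents do not communicate.
2. Three identical *group rounds* follow. A group consists of all agents with the same current frame, and each group averages uniformly.

By the choice of $\iota$, frames are consistent from one sweep to the next. Write $g_{i,t}$ for the frame of agent $i$ at the start of round $t$. Frames are only bookkeeping for the analysis and do not depend on the iterates.

**Lemma III.3** (Linear mixing). This network satisfies Assumption II.2. If $m=1$, the group rounds can be replaced by three matchings within the groups, and the resulting network satisfies Assumption II.2 with gap $1/81$.

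*Proof.* Let $E$ and $E'$ be the group-averaging matrices of two consecutive sweeps. Matched agents share $\omega_0$, so all rounds of a sweep act within its final groups. The products over the two sweeps are thus exactly $E$ and $E'$.

Let $x\in\mathbb R^n$ have mean zero. Then $Ex$ is a mean-zero function $\phi$ of the frame. In a group of $E'$ with frame $g$, the fixed agents hold $\phi(g)$ and make up a fraction $1-1/m$ of the group. The values of its mobile agents average to zero, because the endpoints of a path are independent. The frame distribution is the same after both sweeps, so $|E'Ex|=(1-1/m)|Ex|$. Hence $\|E'E-J\|^2\le1-1/m\le1-\rho$. Any $\tau\ge6N$ consecutive rounds contain two complete consecutive sweeps, which proves the first claim.

Now let $m=1$. Every set of even size carries three perfect matchings whose union has second-largest adjacency eigenvalue at most $2\sqrt2$ [20]. Use these in each group, with averaging projections $\Pi_1,\Pi_2,\Pi_3$. Suppose $Ex=0$, and put $x_0=x$, $x_k=\Pi_kx_{k-1}$ and
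$$\Lambda=|x|^2-|x_3|^2=\sum_k|x_k-x_{k-1}|^2.$$
Then $|x-\Pi_kx|^2\le|x-x_k|^2\le k\Lambda$, while $\sum_k|x-\Pi_kx|^2\ge\frac{3-2\sqrt2}2|x|^2$. Thus $\Lambda\ge|x|^2/80$.

It follows that the product $S$ over a sweep satisfies $|x|^2-|Sx|^2\ge|x-Ex|^2/80$ for all $x$. Let $S'$ be the product over the next sweep. For mean-zero $x$ and $y=Sx$, we have $|y-Ey|\le|x-Ex|$, and so
$$|x|^2-|S'Sx|^2\ge\frac{|y-Ey|^2+|y-E'y|^2}{80}\ge\frac{|y|^2}{80}\ge\frac{|S'Sx|^2}{80}.$$
The middle inequality holds because $E'E=J$ makes the ranges of $E-J$ and $E'-J$ orthogonal. ∎

We next follow the nonlinear dynamics in three cases.

- **Pure consensus.** There are no local steps, and $x_{i,1}=X(g_{i,1},ru)$. Put $\alpha_t=0$.
- **Median.** Take $x_1=I$ and $f_{i,t}=L\,d(\cdot,X(g_{i,t},\ell u))$, where $\ell=2r+L\max_{t\le T}\eta_t$. Put $\alpha_t=L\eta_t/(2r+L\eta_t)$.
- **Mean.** Take $x_1=I$ and $f_{i,t}=\frac\mu2d^2(\cdot,X(g_{i,t},ru))$, with $\mu\eta_t\le1$. Put $\alpha_t=\mu\eta_t$.

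Below, $o(1)$ denotes a quantity that tends to zero as $\lambda\to\infty$, with $\tau,\rho,r,T$ fixed, uniformly in the step sizes.

**Lemma III.4** (Nonlinear dynamics). Consider either network of Lemma III.3 and any of the three cases. For $t\le T+1$, there are vectors $v_{i,t}$ with $|v_{i,t}|\le r$ and numbers $\bar a_t\in[0,1]$ such that
$$d\big(x_{i,t},X(g_{i,t},v_{i,t})\big)=o(1),\qquad\frac1n\sum_i\psi(v_{i,t})\ge r\bar a_t,$$
$$\bar a_{t+1}\ge(1-\gamma)\big((1-\alpha_t)\bar a_t+\alpha_t\big).\tag{9}$$
For pure consensus, $\bar a_1=1$. The vector $v_{i,t}$ depends on $i$ only through its type, mobile or fixed. Moreover, for any frame $g$, any $|v|\le r$, and any vectors $w_j$ that depend only on type,
$$\frac1n\sum_jd\big(X(g,v),X(g_{j,t},w_j)\big)\ge\psi(v)+\frac1n\sum_j\psi(w_j)-o(1),\tag{10}$$
uniformly in $g$, $v$ and $w_j$.

*Proof.* Start from $v_{i,1}=ru$ for pure consensus and from $v_{i,1}=0$ otherwise. Each update below keeps the vectors nonincreasing and of norm at most $r$.

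*Local steps.* The point $X(g_{i,t},v)$ and the data point of agent $i$ have the same frame. Projection onto $\mathcal X$ is radial. Thus (1) maps $X(g_{i,t},v)$ exactly to a point $X(g_{i,t},v^+)$. We claim that
$$\psi(v^+)\ge(1-\alpha_t)\psi(v)+\alpha_tr.\tag{11}$$

In the mean case, $v^+=(1-\alpha_t)v+\alpha_tru$, and (11) is immediate. In the median case, $v^+$ is the radial projection of $(1-\chi)v+\chi\ell u$, where $\chi=L\eta_t/|\ell u-v|<1$. This vector has norm at most $R=(1-\chi)r+\chi\ell\ge r$. Therefore
$$\psi(v^+)\ge\frac rR\big((1-\chi)\psi(v)+\chi\ell\big)=(1-\alpha')\psi(v)+\alpha'r,\qquad\alpha'=\frac{\chi\ell}R.$$
Since $\chi\ell\ge L\eta_t/2$, we have $\alpha'\ge\chi\ell/(r+\chi\ell)\ge\alpha_t$. Together with $\psi(v)\le r$, this proves (11).

In both cases, (1) is nonexpansive on $\mathcal X$. Before projection, it is a weighted mean with a fixed point in the mean case and a proximal map in the median case.

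*Consensus steps.* In matching round $s$, replace the mobile vector $v$ by $A_{K_s}v$. By (7), (8), Lemma II.3(3) and Lemma II.4, the largest approximation error grows by at most
$$\varepsilon=\lambda^{-1}\big(1+\sqrt N\log(2/\vartheta)\big).$$
In a group round, replace the mobile and fixed vectors by their average with weights $1/m$ and $1-1/m$. A group has a single frame, so the error does not grow. The same holds for the three replacement matchings when $m=1$, since the approximating points in a group then coincide. The total error is at most $T\varepsilon=o(1)$.

*Recursion.* Define numbers $a$ and $b$ for the mobile and fixed agents, both starting at $\psi(v_{i,1})/r$. In a local step, apply $z\mapsto(1-\alpha_t)z+\alpha_t$ to both. In each of the first $p$ rounds of a sweep, multiply $a$ by $\cos(\pi/N)$. In the last three, replace both by $\bar a=a/m+(1-1/m)b$.

By (11) and Lemma II.5, $ra$ and $rb$ remain lower bounds on the respective values of $\psi$. The inequalities $0\le a\le\bar a\le b\le1$ are preserved. A consensus step thus lowers $\bar a$ by at most $\gamma a\le\gamma\bar a$, which gives (9).

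*Distances.* Within each type, the empirical law of the frames is at most twice the law of a rounded Haar sample. By (7), the fraction of agents $j$ with $\Delta(g^\top g_{j,t})<1/\lambda$ is at most $2\Pr(\Delta(Z_0)<2/\lambda)=o(1)$. For these agents, the distance in (10) is at least $|w_j|-|v|\ge\psi(w_j)+\psi(v)-2r$. For all others, Lemma II.6 applies with error at most $4\lambda^{-1}\log\lambda$. ∎

### D. Main Results

The first theorem shows that the time scale $\tau^2/\rho$ given by Lemma III.1 is attained.

**Theorem III.5** (Consensus lower bound). Let $\tau\ge18$, $\rho\in(0,1]$ and $T\ge1$. There are a scale $\lambda$, a periodic network satisfying Assumption II.2, and initial points in $\mathbb P^\lambda_{\lfloor\tau/6\rfloor}$ such that Fréchet-mean consensus obeys
$$V_F(\mathbf x_{t+1})\ge e^{-2000\rho t/\tau^2}\,V_F(\mathbf x_1)>0\qquad\text{for }1\le t\le T.$$

*Proof.* Apply Lemma III.4 to pure consensus with $r=1$. All initial points are at distance $1$ from $I$, so $V_F(\mathbf x_1)\le1$. For $0\le t\le T$, the triangle inequality, (10) and (9) give
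$$V_F(\mathbf x_{t+1})^{1/2}\ge\frac1{2n^2}\sum_{i,j}d(x_{i,t+1},x_{j,t+1})\ge(1-\gamma)^t-o(1).$$
By (5), $(1-\gamma)^2\ge e^{-3\gamma}>e^{-2000\rho/\tau^2}$. Take $\lambda$ large. ∎

**Theorem III.6** (Regret upper bounds). Let Assumptions II.1 and II.2 hold. For h-convex losses and $\eta_t=\frac D{3L}\sqrt{\rho/(\tau\beta T)}$,
$$\operatorname{Reg}(T)\le3LD\sqrt{\tau\beta T/\rho}.$$
For $\mu$-strongly h-convex losses and $\eta_t=1/(\mu t)$,
$$\operatorname{Reg}(T)\le\frac{9\tau\beta L^2}{2\mu\rho}(1+\log T).$$

*Proof.* Lemma II.3(2) and double stochasticity give $\sum_id^2(x_{i,t+1},x^*)\le\sum_id^2(y_{i,t+1},x^*)$. As in [1], the distance terms in (4) then telescope, to at most $D^2/(2\eta_1)$ in the first case and to at most zero in the second. By (3) and Lemma III.2, the remaining terms total at most $\frac92\tau\beta\rho^{-1}L^2\sum_t\eta_t$. ∎

The next theorem matches these bounds with $\beta=\tau$. In the strongly h-convex case, the match holds for $T\ge(\tau^2/\rho)^2$.

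**Theorem III.7** (Regret lower bounds). There is an absolute constant $c>0$ with the following property. Let $\tau\ge18$, $\rho\in(0,1]$, $T\ge\tau^2/\rho$ and $L,D>0$. There are a scale $\lambda$ and a network satisfying Assumption II.2 such that D-ROGD, started at the center of the ball $\mathcal X\subset\mathbb P^\lambda_{\lfloor\tau/6\rfloor}$ of diameter $D$, behaves as follows.

1. For every sequence of nonnegative step sizes, some h-convex losses satisfying Assumption II.1 give
$$\operatorname{Reg}(T)\ge c\,LD\,\tau\sqrt{T/\rho}.$$
2. Suppose $D=2L/(3\mu)$. For every sequence of step sizes in $[0,1/\mu]$, some $\mu$-strongly h-convex losses satisfying Assumption II.1 give
$$\operatorname{Reg}(T)\ge c\,\frac{L^2\tau^2}{\mu\rho}\Big(1+\log\frac{\rho T}{\tau^2}\Big).$$

*Proof.* Use the network of Section III-C with $r=D/2$. Put $T_0=\lfloor1/(2\gamma)\rfloor$ and $T_1=\lceil\sqrt{T_0T}\rceil$. By (5),
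$$T_0\ge1,\qquad\frac{\tau^2}{2560\rho}\le T_0\le\frac{\tau^2}{144\rho}\le\frac T{144},\qquad(1-\gamma)^{T_0}\ge\frac12.$$
Consequently $T_1\ge T_0$ and $T/T_1\ge\frac12\sqrt{T/T_0}\ge6$.

Define $\alpha_t$ as in the median case for part 1 and as in the mean case for part 2. Call an interval $\mathcal I$ of rounds *active* if $\sum_{t\in\mathcal I}\alpha_t\ge1/5$. Let $\mathcal I^+$ be $\mathcal I$ extended by the next $T_0$ rounds. We show that active intervals create disagreement, while a long inactive interval prevents the agents from following a change in the losses.

*Active intervals.* Use the median or mean losses of Lemma III.4 and compare with the decision $I$. In part 2, $\mu r=L/3$, so the losses are $L$-Lipschitz on the ball of radius $2r$. In that case we also use $\frac\mu2(z^2-r^2)\ge\frac L3(z-r)$ for all $z$. Applying (10) with $w_j=\ell u$ or $w_j=ru$ gives, in both parts,
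$$\operatorname{Reg}(T)\ge\frac{Lr}3\sum_{t=1}^T\bar a_t-L\cdot o(1).$$
Fix $\lambda$ so that the error term is at most $Lr/120$. This choice does not depend on the step sizes.

Let $\mathcal I$ be active, with $\mathcal I^+\subseteq[T]$. By (9), $\bar a_{t+1}\ge(1-\gamma)\bar a_t$ for all $t$. If $\bar a_t\ge\frac12$ for some $t\in\mathcal I$, then the next $T_0$ values are at least $\frac14$. Otherwise $\bar a_{t+1}\ge(1-\gamma)(\bar a_t+\alpha_t/2)$ throughout $\mathcal I$, and unrolling gives
$$\sum_{t\in\mathcal I^+}\bar a_t\ge\sum_{t\in\mathcal I}\frac{\alpha_t}2\sum_{j=1}^{T_0}(1-\gamma)^j\ge\frac{T_0}{20}.$$
Thus, if there are $B\ge1$ active intervals with disjoint extensions inside $[T]$, then
$$\operatorname{Reg}(T)\ge LrT_0B/120.\tag{12}$$

In the remaining instances, all agents receive the same losses and so keep the same iterate. Let $S$ be a point at distance $r$ from $I$.

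*Part 1.* If every interval of length $T_1$ is active, then (12) holds with $B=\lfloor T/(2T_1)\rfloor\ge\frac18\sqrt{T/T_0}$.

Otherwise, let $\mathcal I$ be an inactive interval of length $T_1$. Use the loss $L\,d(\cdot,S)$ on $\mathcal I$ and zero elsewhere. On $\mathcal I$ we have $L\eta_t=2r\alpha_t/(1-\alpha_t)\le\frac52r\alpha_t$. The iterate therefore stays within $r/2$ of $I$, and the regret against $S$ is at least $LrT_1/2$.

In either case the regret is $\Omega(Lr\sqrt{T_0T})$, as required.

*Part 2.* Consider the intervals $\{k+1,\dots,2k\}$ for $k=3^jT_1\le T/3$, $j\ge0$. Their extensions are disjoint and lie in $[T]$. Their number is $\lfloor\log_3(T/T_1)\rfloor=\Omega(\log(T/T_0))$. If all are active, (12) gives regret $\Omega(LrT_0\log(T/T_0))$.

Otherwise, fix an inactive one. Use the losses $\frac\mu2d^2(\cdot,S_t)$, where $S_t=I$ for $t\le k$, $S_t=S$ for $k<t\le2k$, and $S_t$ is the midpoint of $I$ and $S$ afterwards. Through round $2k$, the iterate moves along the segment from $I$ to $S$ by at most $r/5$. The regret against the midpoint is at least
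$$\frac{\mu k}2\Big(\frac{4r}5\Big)^2-\mu k\Big(\frac r2\Big)^2=\frac7{300}Lrk.$$
Since $k\ge\sqrt{T_0T}\ge T_0\log(T/T_0)$, this is again $\Omega(LrT_0\log(T/T_0))$. Finally, $Lr=L^2/(3\mu)$ and $T/T_0\ge144\rho T/\tau^2$. ∎

**Remark (pairwise schedules).** The proofs of Theorems III.5 and III.7 for $\rho=1$ apply unchanged to the second network of Lemma III.3. That network has gap $1/81$ and consists only of matchings. Its $\Omega(\tau^2)$ consensus time therefore holds for every averaging rule that returns the geodesic midpoint of two equally weighted points. Inductive means and the tangent-space rule with unit step size are examples.

**Remark (extra communication can hurt).** Take the first network with $\rho=1$ and make its matching rounds idle. Fréchet-mean consensus then becomes exact after two sweeps, because every group of the second sweep sees the same distribution of points. The matching rounds have no effect on the linear product over a sweep, yet they cause the entire slowdown.

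The last remark suggests passing iterates through a window without averaging them. In *relayed D-ROGD*, time is divided into windows of $\tau$ rounds, and window $k$ uses a single step size $\eta_k$.

1. At the start of a window, each agent $i$ copies its iterate into a token $c_i$.
2. In each round, it applies the local step (1) to its iterate. Simultaneously, it replaces $c_i$ by $c_j$, where $j$ is drawn independently from row $i$ of $W_t$.
3. At the end of the window, it moves to the midpoint of its iterate and its token.

**Theorem III.8** (Recovering the Euclidean bounds). Let Assumptions II.1 and II.2 hold, and let $\tau$ divide $T$. For h-convex losses and $\eta_k=\frac DL\sqrt{\rho/(11\tau T)}$, relayed D-ROGD satisfies
$$\mathbb E\operatorname{Reg}(T)\le7LD\sqrt{\tau T/\rho}.$$
For $\mu$-strongly h-convex losses and $\eta_k=4/(\mu\tau(k+3))$, it satisfies
$$\mathbb E\operatorname{Reg}(T)\le\frac{44\tau L^2}{\mu\rho}\Big(1+\log\frac T\tau\Big).$$

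*Proof.* The local steps of window $k$ move each iterate by at most $\Lambda_k=\tau L\eta_k$. Condition on the starting configuration $\mathbf x$, with Fréchet mean $o$, and let $P$ be the product of the window's matrices. The final token $c_i$ is the copy of $x_j$ with probability $P_{ij}$. Applying $\operatorname{Log}_o$ gives
$$\frac1n\sum_{i,j}P_{ij}d^2(x_i,x_j)\ge2\big(1-\sqrt{1-\rho}\big)V_F(\mathbf x)\ge\rho V_F(\mathbf x).$$
By Lemma II.3(1), the midpoints of $x_i$ and $c_i$ have expected variance at most $(1-\rho/4)V_F(\mathbf x)$.

Let $\Theta_k^2$ be the expected variance at the start of window $k$. Then $\Theta_1=0$ and $\Theta_{k+1}\le(1-\rho/8)\Theta_k+\Lambda_k/2$. The first term of (3) therefore has expectation at most
$$2L\tau\sum_k(\Theta_k+\Lambda_k)\le\frac{10\tau^2L^2}\rho\sum_k\eta_k.$$

Let $\Phi_k$ be the expectation of $\frac1n\sum_id^2(x_i,x^*)$ at the start of window $k$. Let $\tilde\Phi_k$ be the same quantity just before the midpoint step. Convexity gives $\Phi_{k+1}\le(\Phi_k+\tilde\Phi_k)/2$, so $\Phi_k-\tilde\Phi_k\le2(\Phi_k-\Phi_{k+1})$. Within the window, the quantity is at least $\Phi_k/2-\Lambda_k^2$. Summing (4) and using $\mu\tau\eta_k\le1$, the window's expected contribution to the second term of (3) is at most
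$$\tau L^2\eta_k+\frac{\Phi_k-\Phi_{k+1}}{\eta_k}-\frac{\mu\tau}4\Phi_k.$$
Both schedules satisfy $1/\eta_{k+1}-1/\eta_k=\mu\tau/4$, so
$$\mathbb E\operatorname{Reg}(T)\le\frac{D^2}{\eta_1}+\frac{11\tau^2L^2}\rho\sum_k\eta_k.$$
Substitute the step sizes. In the second case, use $D\le2L/\mu$, which follows by adding the strong g-convexity inequalities at two points of $\mathcal X$. ∎

## IV. Conclusions

The Euclidean guarantees of D-ROGD do not carry over from fixed to time-varying networks. Among bounds independent of curvature and network size, the correct network factor is $\tau^2/\rho$ instead of $\tau/\rho$. The lower bound concerns D-ROGD with prescribed step sizes shared by all agents. Theorem III.8 shows that it cannot hold for all algorithms.

The examples are worst-case constructions. The matrix size grows linearly with $\tau$, and the curvature scale $\lambda$ depends on $\tau$, $\rho$ and $T$. The networks are also very large. By Lemma III.1, any example with the full slowdown needs $n\ge e^{\Omega(\tau)}$ agents, but we have not shown that $e^{O(\tau)}$ agents suffice. Whether the $\log n$ term in that lemma is sharp, and what the loss is for a fixed matrix size, remain open.
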